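# Subgraph Detection in Two Interdependent Networks Has a Maximal Statistical–Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for subgraph detection in interdependent networks seek a connected anomalous subgraph in each network and ask that these subgraphs nearly coincide. We show that efficient algorithms cannot always use this dependence, even for two networks. For an anomaly of $s$ nodes with mean shift $\mu$ among $N$ nodes, no test works if $\mu^2\ll 1/s$, and a test that ignores all edges works if $\mu^2\ge(1+\varepsilon)\ln N$. Assuming only that one-way functions exist, we construct pairs of networks on which the optimal test works at $\mu^2=s^{-1+\varepsilon}$, while every polynomial-time test is no better than guessing up to $\mu^2=(1-\varepsilon)\ln N$. For maximum degree $d\ge3$ the computational threshold becomes $\Theta(\log d)$, which one network alone already attains. Assuming local pseudorandom generators, the gap survives a constant fraction of disagreement between the subgraphs and extends to localization. It also occurs on networks where the elevated mean scan statistic is nearly optimal.

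**Index Terms:** subgraph detection, interdependent networks, statistical–computational gaps

## I. Introduction

Finding a connected set of nodes with unusually high readings is a basic step in outbreak surveillance, pollution monitoring and event detection. The same nodes often belong to several networks $\mathbb G^1,\dots,\mathbb G^K$, such as successive snapshots or coupled infrastructures. Jie, Wang, Chen, Li and Wu [1] modeled this situation by the problem
$$\min_{S_1,\dots,S_K} f(S_1,\dots,S_K)+g(S_1,\dots,S_K)\quad\text{s.t. } S_k \text{ is connected in } \mathbb G^k,\ |S_k|\le s, \tag{1}$$
where $f$ measures the signal and $g$ penalizes disagreement between the networks.

Their algorithm GBGP applies the approximate projections of [2] to each network separately. Its error bound holds under convexity and contraction hypotheses, and is expressed through the product of the single-network models. The bound therefore does not reflect that very few tuples of connected subgraphs may be compatible with each other. Yet this scarcity is a main reason to analyze the networks jointly, since it can make much weaker signals detectable.

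Can a general efficient method collect this benefit? We prove that it cannot, under standard cryptographic assumptions. Our contributions are as follows.

- **A maximal gap.** On some pairs of networks, the optimal test is almost as powerful as one that knows the subgraph. On the same networks, no efficient test improves by more than a factor $1-\varepsilon$ on ignoring the edges (Theorem 1).
- **The computational threshold for every degree.** For each $d\ge3$ there are networks of degree at most $d$ with the same statistical power and computational threshold $\mu^2=\Theta(\log d)$ (Theorem 2).
- **Soft coupling and localization.** The gap persists when the sizes and the overlap have constant slack, and it holds for estimating the subgraph (Theorem 3).
- **Two applications.** We obtain the gap for evolving subgraphs with 50% or smaller overlap (Corollary 1). We also obtain it for a network of networks on which the scan statistic underlying [1] is nearly optimal (Theorem 4).

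The lower bounds cover all polynomial-time algorithms, even with unlimited preprocessing of the networks. The networks are specially constructed, and the noise is ordinary Gaussian noise.

## II. Methodology

### A. Problem Formulation

A *two-layer network* consists of graphs $\mathbb G^1,\mathbb G^2$ on one set of $N$ vertices. For $0\le\rho\le1/4$, let $\mathcal C(s,\rho)$ be the class of pairs $(S_1,S_2)$ such that
$$\mathbb G^k[S_k]\text{ is connected},\qquad (1-\rho)s\le|S_k|\le(1+\rho)s,\qquad |S_1\triangle S_2|\le\rho s .$$
We observe $y^k=\mu\mathbf 1_{S_k}+\xi^k$ for $k=1,2$, where $\xi^1,\xi^2$ are independent standard Gaussian vectors. Under the null hypothesis, $y^k=\xi^k$. We write $z=(y^1+y^2)/\sqrt2$.

The *risk* of a test is its false alarm probability plus its largest miss probability over the class. We consider sequences of networks with $s\to\infty$, and a test *succeeds* if its risk tends to $0$.

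A procedure is *efficient* if it is computed by randomized circuits of size polynomial in $N$. The circuits may depend arbitrarily on the network and on $\mu$. They read observations rounded to polynomially many bits. Our reductions can simulate such observations with exponentially small total variation error, which we suppress.

### B. Pseudorandom Generators

A *generator of cost $W$* is a family of maps $F:\{0,1\}^n\to\{0,1\}^m$ with two properties. First, polynomial-size circuits distinguish the image of a uniform seed from a uniform string with only negligible advantage. Second, each output bit is computed by a circuit with at most $W$ nodes.

We take these circuits to have fan-in and fan-out at most two and to end in a copy gate. Their input nodes carry seed indices, possibly repeated. This normal form changes $W$ by a constant factor. We use two assumptions.

- **OWF:** One-way functions secure against polynomial-size circuits exist. Then pseudorandom functions exist [6], [7]. Evaluating one at $1,\dots,n^a$ gives, for every integer $a$, a generator with $m=n^a$ whose cost is a polynomial $W(n)$ independent of $a$.
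- **LPRG:** For every integer $a$ there is a generator with $m=n^a$ and constant cost $W=W(a)$. This is the assumption of local generators with polynomial stretch; see [8]–[10].

We always run $\ell=O(\log n)$ independent copies in parallel. A *word* is an $\ell$-bit string, a *key* $X$ is a list of $n$ words, gates act bitwise, and $F_i(X)$ is the $i$th output word. For uniform $X$, the list $F(X)$ is pseudorandom by a hybrid argument.

### C. Construction Details

The constructions have three steps.

- **Step 1:** Make connectivity in both layers force a subgraph to spell out a computation of $F(X)$.
- **Step 2:** Attach a random word, called a *pad*, to each part of this computation. The signal of that part then sits at one of many locations and is lost in the noise.
- **Step 3:** Add a *payload* whose locations are the words $F_i(X)$. There are few keys, so exhaustive search finds the payload. To an efficient observer, its locations look random and its signal is lost too.

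Theorem 1 uses a short direct implementation, given in its proof. The other results use the following bounded-degree implementation.

*Constraint systems.* A constraint system is a connected loopless multigraph $H=(U,E)$, with a set of allowed pairs of values for each edge. Its degree is at most an absolute constant $\Delta$, and $|U|$ is polynomial in $n$. A *value* consists of four words: two input words, an output word and a pad. An *assignment* $\sigma$ gives a value to each node of $H$.

Fix $d\ge3$ and put $b=\lfloor\log_2(d-1)\rfloor\ge\frac12\ln d$. Let $\ell$ be the least multiple of $b$ with $2^{\ell/4}\ge n|U|$. We regard a value as a string of $L=4\ell/b$ *symbols* of $b$ bits each.

*Cells and labels.* Take a closed walk $v_0,v_1,\dots,v_{2|E|}=v_0$ that traverses each edge of $H$ twice. Step $j$ produces a *segment* of $4L$ *cells*. With $x$ a possible value of $v_{j-1}$ and $x'$ a possible value of $v_j$, the cells have the following labels, in order.

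| Cells | Labels | Owner |
|---|---|---|
| $L$ rest cells | all $x$ | $v_{j-1}$ |
| load cells $i=0,\dots,L-1$ | all $(x,x'_{\le i})$ | $v_{j-1}$ |
| $L$ check cells | all $(x,x')$ allowed by the edge | $v_{j-1}$ |
| unload cells $i=L-1,\dots,0$ | all $(x_{\le i},x')$ | $v_j$ |

Here $x_{\le i}$ is the prefix of $i$ symbols. A label is thus a partial assignment that contains the whole value of its owner. The rest cells of segment $j$ form a *visit* to $v_{j-1}$.

*Two trees.* Each cell has eight *positions* $0,\dots,7$, which inherit its owner. Positions $0$ and $7$ are *leaves*, and the others are *inner*. There are $s=64L|E|$ positions in all. Let $T^1$ be the path through all positions in order. Let $T^2$ be the tree formed by:

1. the path through all odd inner positions, and the path through all even inner positions;
2. an edge from position 1 of the first cell to position 6 of the last cell;
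3. the edge $\{0,3\}$ in every cell, and the edge $\{7,4\}$ in every cell that is not a rest cell;
4. a *link* from position 7 of the $i$th cell of each visit to position 4 of the $i$th cell of the cyclically next visit to the same node.

*The network.* A vertex is a position together with a label of its cell. Two vertices are adjacent in $\mathbb G^k$ if their positions are adjacent in $T^k$ and their labels agree on all symbols that both specify.

Labels of consecutive cells differ by at most one added or deleted symbol. Hence each layer has degree at most $\max(3,2^b+1)\le d$. Also $N\le 2^{8\ell}s$ is polynomial in $n$.

For an assignment $\sigma$, let $S(\sigma)$ contain, at each position, the vertex whose label is read from $\sigma$, if that vertex exists. If $\sigma$ satisfies all edges, then $S(\sigma)$ induces a copy of $T^k$ in $\mathbb G^k$, so $(S(\sigma),S(\sigma))\in\mathcal C(s,0)$.

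*Circuit constraints.* To place a circuit in $H$, we require the output word of each gate to be its bitwise function of its input words, with unused input words zero. Each wire becomes an edge equating an output word with an input word. Conditions on a single node are imposed on all edges at that node.

## III. Theoretical Analysis

We first record three elementary benchmarks. All proofs are in the Appendix.

**Proposition 1.** *For any sequence of two-layer networks with $\mathcal C(s,\rho)$ nonempty:*

*(a) If $\mu^2s\to0$, every test has risk at least $1-o(1)$.*

*(b) If $\mu^2\ge(1+\varepsilon)\ln N$ for a fixed $\varepsilon>0$, thresholding $\max_v z_v$ succeeds.*

*(c) If $\mathbb G^1$ has degree at most $d$, where $d\ge3$, and $s\ge2\ln N$ and $\mu^2\ge32\ln d$, then an efficient test using only $\mathbb G^1$ and $y^1$ succeeds.*

**Definition 1.** Let $S$ be a random set with $(S,S)\in\mathcal C(s,0)$, planted in both layers with mean shift $\mu$. It is *hidden* if every efficient test has the same rejection probability as under the null, up to $o(1)$. It is *unrecoverable* if every efficient estimator $\hat S$ with $|\hat S|\le2s$ has $\mathbb E|\hat S\cap S|=o(s)$.

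If a hidden set exists, every efficient test has risk at least $1-o(1)$, for every $\rho$. In all results below, $N$ is polynomial in $s$, and the networks are built in polynomial time from the generator.

**Theorem 1.** *Assume OWF. For every $\varepsilon\in(0,1)$ there is a sequence of two-layer networks such that:*

1. *if $\mu^2\ge s^{-1+\varepsilon}$, some test succeeds on $\mathcal C(s,0)$;*
2. *if $\mu^2\le(1-\varepsilon)\ln N$, there is a hidden set.*

By Proposition 1(a) and (b), neither the exponent $-1$ nor the constant in front of $\ln N$ can be improved.

**Theorem 2.** *Assume OWF. There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,1)$ and $d\ge3$, some sequence of networks with both layers of degree at most $d$ satisfies:*

1. *if $\mu^2\ge s^{-1+\varepsilon}$, some test succeeds on $\mathcal C(s,s^{-\varepsilon})$;*
2. *if $\mu^2\le c\ln d$, there is a hidden set.*

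By Proposition 1(c), efficient tests on these networks gain at most a constant factor over a test that discards the second layer.

**Theorem 3.** *Assume LPRG. For all $\varepsilon,\eta\in(0,1)$ there are constants $c,\rho>0$ such that, for every $d\ge3$, some sequence of networks with both layers of degree at most $d$ satisfies:*

1. *if $\mu^2\ge s^{-1+\varepsilon}$, some test succeeds on $\mathcal C(s,\rho)$, and some estimator has $\max_k|\hat S\triangle S_k|\le\eta s$ with probability $1-o(1)$, uniformly over $\mathcal C(s,\rho)$;*
2. *if $\mu^2\le c\ln d$, there is a hidden and unrecoverable set.*

The assumption OWF is essentially necessary for hidden sets that can be sampled efficiently, as ours can. Without one-way functions, the posterior of the hypothesis can be approximately sampled for infinitely many input lengths [11], and posterior sampling has at most twice the Bayes error. Compare [12].

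The proofs rest on three lemmas. The first two concern the network of Section II-C.

**Lemma 1 (Rigidity).** *There is an absolute constant $C$ such that, for $\rho\le1/24$ and every $(S_1,S_2)\in\mathcal C(s,\rho)$, some assignment $\sigma$ violates at most $C(\rho|E|+1)$ edges and satisfies $|S_1\triangle S(\sigma)|\le C(\rho s+L)$. The same conclusion, with $\rho=0$, holds for any set $S_1=S_2$ of size between $2$ and $s$ that is connected in both layers.*

**Lemma 2 (Erasure).** *Let $v\in U$, and let $\sigma=\sigma(r,\omega)$ be a random assignment, where the word $r$ is uniform and independent of $\omega$. Suppose that, for each $\omega$, the value $\sigma(v)$ determines $r$ and at most $B$ nodes have values depending on $r$. Plant in both layers the part of $S(\sigma)$ lying over a fixed set of positions, with*
$$\mu^2\le b/(1500\,\Delta B). \tag{2}$$
*Then deleting the signal at the positions owned by $v$ changes the law of the observations by at most $2^{-\ell/4}$ in total variation.*

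We call this deletion *erasing* $v$. By the choice of $\ell$, erasing all nodes costs at most $1/n$.

**Lemma 3.** *Let $0<\delta<1$ and $0\le\theta\le(1-\delta)\sqrt{2\ln M}$. Adding $\theta$ to one uniformly chosen coordinate of a standard Gaussian vector in $\mathbb R^M$ changes its law by at most $2M^{-\delta^2/4}$ in total variation.*

## IV. Example Applications

### A. Anomalous Evolving Subgraphs

Fix integers $K\ge2$ and $J\ge1$. A temporal network has snapshots $\mathbb G^1,\dots,\mathbb G^K$, and we observe $y^k=\mu\mathbf 1_{S_k}+\xi^k$ in each. Every $S_k$ is connected in $\mathbb G^k$ and has size $s$, and $|S_k\cap S_{k+1}|\ge s/J$. The synthetic experiment of [1] uses seven snapshots and 50% overlap, which correspond to $K=7$ and $J=2$.

**Corollary 1.** *Assume OWF. There is an absolute constant $c>0$ such that, for all fixed $K$, $J$, $\varepsilon\in(0,1)$ and $d\ge3$, some sequence of temporal networks of degree at most $d$ has the following properties. Some test succeeds if $\mu^2\ge s^{-1+\varepsilon}$. Every efficient test has risk at least $1-o(1)$ if $\mu^2\le c\ln d/(JK)$.*

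### B. Networks of Networks

Consider two blocks joined by a perfect matching of bridges, and identify matched nodes. On indicator vectors, the bridge penalty of [1] is proportional to $|S_1\triangle S_2|$. In the limit of a large penalty, (1) becomes a search over the family $\mathbb M$ of nonempty sets of size at most $s$ that are connected in both blocks. The elevated mean scan statistic of the pooled data is $\mathrm{EMS}(A)=|A|^{-1/2}\sum_{v\in A}z_v$.

**Theorem 4.** *Assume LPRG. There is $c>0$ such that, for every $\varepsilon\in(0,1)$ and $d\ge3$, some sequence of networks with both layers of degree at most $d$ has $\ln|\mathbb M|=o(s^\varepsilon)$ and satisfies:*

1. *if $\mu^2\ge s^{-1+\varepsilon}$, thresholding $\max_{A\in\mathbb M}\mathrm{EMS}(A)$ succeeds on $\mathcal C(s,0)$, and the maximizer differs from the true set in $o(s)$ vertices with probability $1-o(1)$;*
2. *if $\mu^2\le c\ln d$, there is a hidden and unrecoverable set.*

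Between these two levels, the exact scan recovers almost the whole anomaly. Every efficient method with output size at most $2s$ finds a vanishing fraction of it.

## V. Related Work

*a) Subgraph detection.* The Gaussian testing model is that of [4], [5]. Efficient relaxations with statistical guarantees on a single graph appear in [13], [14]. Sets connected in two networks are the mutually connected clusters of Buldyrev et al. [3]. A largest such set can be found in polynomial time (see [15]), whereas Cai and Ye [16] proved that finding one of prescribed size is NP-hard. That is the closest earlier hardness result for this model. It does not limit tests on noisy data, which need not output a feasible set.

*b) Statistical–computational gaps.* Ma and Wu [17] derived a gap for submatrix detection from the planted clique conjecture. Under a low-degree conjecture, Choi, Patil and Rinaldo [18] obtain gaps for cliques, hypercliques and thick paths. For hypercliques of high order, their gaps have polynomial size comparable to ours. They find no gap for paths, stars or spanning trees of the complete graph. We know of no earlier gap caused by connectivity in two networks. Cryptographic separations between statistical and efficient learning include [10], [19].

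*c) Borrowed techniques.* Checking one string along two different orders recalls turbo codes [20]. Enforcing equality through expanders is due to Papadimitriou and Yannakakis [21]. Protecting a computation with randomness is the theme of private circuits [23], and the chain in Theorem 4 follows the pattern of forward-secure generators [24]. Lemma 3 is a classical truncated second moment bound; see [25].

## VI. Conclusion and Future Work

A second network can make extremely weak anomalies detectable while giving efficient algorithms essentially nothing. Unless one-way functions fail to exist, any efficient method that is near-optimal for interdependent networks must therefore restrict the networks.

Our constructions use layers with different edge sets. They say nothing about identical, planar or random layers. We also leave open the sharp constant for degree $d$, and whether Theorem 3 follows from OWF alone.

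## References

[1] F. Jie, C. Wang, F. Chen, L. Li, X. Wu, "Block-structured optimization for subgraph detection in interdependent networks," ICDM, 2019; arXiv:2210.02702.

[2] C. Hegde, P. Indyk, L. Schmidt, "A nearly-linear time framework for graph-structured sparsity," ICML, 2015.

[3] S. Buldyrev, R. Parshani, G. Paul, H. E. Stanley, S. Havlin, "Catastrophic cascade of failures in interdependent networks," *Nature*, 2010.

[4] E. Arias-Castro, E. Candès, A. Durand, "Detection of an anomalous cluster in a network," *Ann. Statist.*, 2011.

[5] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi, "On combinatorial testing problems," *Ann. Statist.*, 2010.

[6] J. Håstad, R. Impagliazzo, L. Levin, M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[7] O. Goldreich, S. Goldwasser, S. Micali, "How to construct random functions," *J. ACM*, 1986.

[8] O. Goldreich, "Candidate one-way functions based on expander graphs," ECCC, 2000.

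[9] B. Applebaum, S. Lovett, "Algebraic attacks against random local functions and their countermeasures," STOC, 2016.

[10] A. Daniely, G. Vardi, "From local pseudorandom generators to hardness of learning," COLT, 2021.

[11] R. Impagliazzo, M. Luby, "One-way functions are essential for complexity based cryptography," FOCS, 1989.

[12] O. Goldreich, "A note on computational indistinguishability," *Inform. Process. Lett.*, 1990.

[13] J. Sharpnack, A. Krishnamurthy, A. Singh, "Near-optimal anomaly detection in graphs using Lovász extended scan statistic," NeurIPS, 2013.

[14] J. Qian, V. Saligrama, "Efficient minimax signal detection on graphs," NeurIPS, 2014.

[15] R. Bredereck, C. Komusiewicz, S. Kratsch, H. Molter, R. Niedermeier, M. Sorge, "Assessing the computational complexity of multi-layer subgraph detection," *Network Science*, 2019.

[16] L. Cai, J. Ye, "Dual connectedness of edge-bicolored graphs and beyond," MFCS, 2014.

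[17] Z. Ma, Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

[18] I. Choi, P. Patil, A. Rinaldo, "On statistical-computational gaps in graph combinatorial testing problems," arXiv:2610.41995, 2026.

[19] S. Decatur, O. Goldreich, D. Ron, "Computational sample complexity," *SIAM J. Comput.*, 1999.

[20] C. Berrou, A. Glavieux, P. Thitimajshima, "Near Shannon limit error-correcting coding and decoding: Turbo-codes," ICC, 1993.

[21] C. Papadimitriou, M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[22] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[23] Y. Ishai, A. Sahai, D. Wagner, "Private circuits: Securing hardware against probing attacks," CRYPTO, 2003.

[24] M. Bellare, B. Yee, "Forward-security in private-key cryptography," CT-RSA, 2003.

[25] Yu. Ingster, I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

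## Appendix: Proofs

### A. Proposition 1

(a) For a fixed pair, the means under the two hypotheses are at distance $O(\mu\sqrt s)\to0$.

(b) Under the null, $\max_vz_v\le\sqrt{2\ln N}$ with probability $1-o(1)$. At a vertex of the nonempty set $S_1\cap S_2$, the mean of $z$ is at least $\sqrt{2(1+\varepsilon)\ln N}$.

(c) Put $j=\lceil\ln N/\ln d\rceil$. A connected set of $j$ vertices is traced by a walk of $2(j-1)$ steps. So there are at most $Nd^{2(j-1)}\le N^3$ such sets, and $S_1$ contains one. Reject if one of them has $y^1$-sum at least $\mu j/2$. The risk is at most $(N^3+1)e^{-\mu^2j/8}\le2/N$. ∎

### B. Theorem 1

Choose $a$ so that $n^{a\varepsilon}\ge n^2W(n)$ for large $n$, and let $m=n^a$. Put $\ell=\lceil A\log_2n\rceil$ for a large constant $A$. The *variables* are the $n\ell$ key bits and the gate outputs in the $m\ell$ Boolean circuits that compute $F(X)$.

*The network.* There are four kinds of positions, each with a set of possible *data*.

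- Each gate has a position. Its data is an assignment to the gate's at most three variables that is consistent with the gate.
- Each $i\le m$ has a *payload* position. Its data is a word, read as an assignment to the $\ell$ output variables of $F_i$.
- For each position $p$ above and each variable $x$ of $p$, there is a *leaf* $(p,x)$. Its data is a value of $x$.
- Three positions $\alpha,\beta,\omega$ have empty data.

A vertex at a payload position is a choice of data. A vertex at any other position is a choice of data and a pad word. The number $s$ of positions satisfies $m\le s=O(m\ell W)$, and $N\le8\cdot2^\ell s$.

Call $\beta$, the gate positions and the payload positions *hubs*. The path $T^1$ lists $\alpha$, then the leaves, then the hubs starting with $\beta$, then $\omega$. Leaves of the same variable are listed consecutively. The tree $T^2$ joins $\alpha$ to $\omega$ and each leaf $(p,x)$ to $p$. It also joins the hubs alternately to $\alpha$ and $\omega$, with the last hub joined to $\alpha$.

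Two vertices are adjacent in $\mathbb G^k$ if their positions are adjacent in $T^k$ and their data agree on shared variables.

*Feasible sets.* Let $S$ have size $s$ and be connected in both layers. Its set $I$ of positions is connected in both trees and has at least two elements.

If $I$ contains a leaf $(p,x)$, it contains $p$ by connectivity in $T^2$. It then contains $\beta$ and the next hub by connectivity in $T^1$. If $I$ contains no leaf, it contains two consecutive hubs, or the last hub and $\omega$. In every case the $T^2$-path between the two positions found contains both $\alpha$ and $\omega$.

Hence $I$ contains every position. So $S$ has exactly one vertex per position, and its data agree along all edges of both trees. All leaves of a variable agree with each other and with their hubs. The data therefore describe the evaluation of $F$ on some key $X$, and
$$S\supseteq Q(X):=\{(i,F_i(X)):i\le m\}.$$
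Conversely, every key and every choice of pads gives a feasible set.

*The test.* Reject if some $Q(X)$ has $y^1$-sum at least $\mu m/2$. The risk is at most $(2^{n\ell}+1)e^{-\mu^2m/8}$. It tends to $0$, because $\mu^2m\ge s^\varepsilon m/s=\Omega(n^2/\ell)$.

*The hidden set.* Choose the key and all pads uniformly and independently. The vector $y^1-y^2$ is independent noise, so it suffices to consider $z$, whose mean shift is $\theta=\sqrt2\mu$. Put $M=2^\ell$ and $\delta=\varepsilon/4$. For $A$ large enough, $\ln N\le(1+\varepsilon/2)\ln M$ and $sM^{-\delta^2/4}\to0$. The first inequality gives $\theta\le(1-\delta)\sqrt{2\ln M}$.

Given $X$, the observations at different positions are independent. By Lemma 3, deleting the signal at all non-payload positions costs $o(1)$ in total variation. The remaining observation is generated efficiently from $F(X)$. We may thus replace $F(X)$ by independent uniform words, changing any efficient test's rejection probability negligibly. Lemma 3 now deletes the payload signal at cost $o(1)$, leaving pure noise. ∎

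### C. Theorems 2 and 3

We use the standard fact (see [22]) that, for an absolute constant $D$, there are polynomial-time constructible multigraphs of every order and degree at most $D$ with the following property. Every set $A$ of at most half the nodes has at least $|A|$ outgoing edges. We take $\Delta=D+7$.

*The system.* Fix a generator of cost $W$ and an integer $R\ge2$.

The *core* consists of disjoint circuits for $F_1,\dots,F_m$, with their circuit constraints. Input nodes with the same seed index are joined by an expander whose edges require equal output words. A path through all core nodes, imposing no further condition, makes the core connected.

*Payload* $i$ is a path of $R$ nodes with values of the form $(0,0,0,w)$, whose edges require equal $w$. One more edge joins its first node to the final gate of circuit $i$, and requires $w$ to equal that gate's output word.

Apply Section II-C. Let $Q(X)$ be the set of vertices in the segments of the payload paths obtained by giving payload $i$ the word $F_i(X)$. Its size is $t=64L(R-1)m$. At most $\Delta Wm$ edges lie outside the payload paths, so
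$$t\le s\le\Big(1+\frac{\Delta W}{R-1}\Big)t. \tag{3}$$

*Every feasible pair nearly contains some $Q(X)$.* Let $(S_1,S_2)\in\mathcal C(s,\rho)$, and let the assignment $\sigma$ of Lemma 1 violate $\nu$ edges. Let $X_j$ be a most frequent output word among the input nodes with index $j$, or any word if there are none.

Each other word is held by at most half of these nodes, and every expander edge leaving its class is violated. So at most $2\nu$ input nodes disagree with $X$. Consequently, for all but $4\nu$ indices $i$, circuit $i$ has inputs from $X$ and no violated edge touches it or its payload. For these $i$, the payload holds $F_i(X)$. Thus, for an absolute constant $C'$,
$$|Q(X)\setminus S_1|\le\frac{4\nu t}m+C(\rho s+L)\le C'\Big(\rho(W+R)+\frac1m\Big)t. \tag{4}$$

*Parameters.* For Theorem 2, take $m=n^a$ with $n^{a\varepsilon}\ge n^2W(n)$, and put $R=2$, $\rho=s^{-\varepsilon}$ and $\gamma=1/9$.

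For Theorem 3, take $m=n^{\lceil2/\varepsilon\rceil}$, $\gamma=\eta/9$ and $R=1+\lceil\Delta W/\gamma\rceil$. Choose a constant $0<\rho\le\min(\gamma,1/24)$ with $C'\rho(W+R)\le\gamma/2$.

In both cases, (4) is at most $\gamma t$ for large $n$. By (3), $\mu^2\ge s^{-1+\varepsilon}$ implies $\mu^2t=\Omega(n^2)$.

*Detection and localization.* Let $Y(X')$ be the sum of $y^1$ over $Q(X')$. With probability at least $1-2^{n\ell+1}e^{-\gamma^2\mu^2t/2}=1-o(1)$, the noise in every $Y(X')$ is at most $\gamma\mu t$ in absolute value. On this event, $\max Y\le\gamma\mu t$ under the null and $\max Y\ge(1-2\gamma)\mu t$ under the alternative. So the threshold $\mu t/2$ succeeds.

On the same event, a maximizer $\hat X$ gives a set $\hat S=Q(\hat X)$ with $|\hat S\cap S_1|\ge(1-3\gamma)t$. In Theorem 3, (3) gives $s-t\le\gamma s$, and hence
$$|\hat S\triangle S_1|\le(s-t)+\rho s+6\gamma t\le8\gamma s,\qquad|\hat S\triangle S_2|\le9\gamma s=\eta s.$$

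*The hidden set.* Let $\sigma$ be the evaluation on a uniform key, with independent uniform pads at the core nodes. Plant $S=S(\sigma)$, and assume (2) with $B=R+1$.

First erase the core nodes one at a time, each time taking $r$ to be that node's pad. A label depends only on its owner and one neighbor. So the remaining signal depends only on the payload values and on the values $(F_i(X),0,F_i(X),\text{pad})$ of the final copy gates. It can therefore be generated efficiently from $F(X)$.

Replace the words $F_i(X)$ by independent uniform words $w_i$, and set the irrelevant core values to zero. Each $w_i$ affects $R+1$ nodes and is determined by the value of any node of payload $i$. So Lemma 2 erases the payload nodes as well, leaving pure noise.

Thus $S$ is hidden whenever $\mu^2\le\mu_0^2:=\ln d/(3000\Delta(R+1))$. For $R=2$ the constant is absolute. This proves Theorem 2.

*Unrecoverability.* Let $\mu\le\mu_0/\sqrt2$, and fix an efficient estimator. From an observation $y$ at level $\mu_0$ and fresh standard Gaussian noise $\xi'$, form $(y\pm\xi')/\sqrt2$. Given $S$, these are independent observations at level $\mu_0/\sqrt2$.

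Reduce the first to level $\mu$ by scaling it and adding noise, and run the estimator to obtain $\hat S$. Reject if the layer-1 sum of the second over $\hat S$ exceeds $s^{3/4}$.

Under the null this sum is centered with variance at most $2s$, so rejection has probability $o(1)$. Given $|\hat S\cap S|\ge s^{4/5}$, rejection has probability $1-o(1)$. Since $S$ is hidden at level $\mu_0$, we get $\Pr(|\hat S\cap S|\ge s^{4/5})\to0$. This proves Theorem 3. ∎

### D. Corollary 1

Take the network of Theorem 2 for $\varepsilon/2$, with size parameter $s_0$. Subdivide every edge of each layer by $J-1$ new vertices, which are isolated in the other layer. Let the snapshots alternate between the two layers, and put $s=J(s_0-1)+1$.

A connected set with $u$ old vertices has at least $J(u-1)+1$ vertices. So each $S_k$ has at most $s_0$ old vertices. The set $S_1\cap S_2$ contains only old vertices and has size at least $s/J>s_0-1$. Hence $S_1$ and $S_2$ have the same $s_0$ old vertices, and these are connected in both original layers. The test of Theorem 2 therefore succeeds.

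For the lower bound, plant $S(\sigma)$ together with the vertices subdividing its edges in each snapshot. Treat each subdivision point of a tree edge as a new position, in the cell of an endpoint with the longer label. Vertices at that position correspond to labels of that cell.

Counted over all snapshots, each segment now has at most $3JK$ times as many positions. The proof of Lemma 2 applies to the concatenated observations, with the right side of (2) divided by $3JK$. The hiding argument of Appendix C is then unchanged. ∎

### E. Theorem 4

Truncating a local generator gives $F:\{0,1\}^n\to\{0,1\}^{2n}$. Use trees of copy gates to distribute the seed bits. Then $F$ is computed by one circuit of fan-in and fan-out at most two, with $n$ input nodes, $2n$ final copy gates and at most $W_0n$ nodes. The integer $W_0$ does not depend on $\varepsilon$ or $d$.

*The system.* Take $n^{\lceil2/\varepsilon\rceil}$ copies of this circuit, called *stages*, with their circuit constraints. Join the nodes of each stage by a path, cut into $n$ nonempty groups of at most $W_0$ consecutive nodes. Path edges inside a group require equal pads.

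For $j\le n$, an edge equates output $j$ of each stage with the output word of input node $j$ of the next stage. Another edge equates output $n+j$ with the pad of the first node of group $j$ in the next stage. The degree is at most $7$. In a satisfying assignment, the keys $X^{(i)}$ and pad lists $P^{(i)}$ of the stages obey
$$(X^{(i+1)},P^{(i+1)})=F(X^{(i)}).$$
Apply Section II-C.

*Counting.* An assignment violating at most $C$ edges is determined by the $2n$ initial words, the violated edges and the values at their endpoints. Indeed, every other word is forced by earlier words. So there are $2^{O(n\ell)}$ such assignments.

By Lemma 1, each member of $\mathbb M$ with at least two vertices differs in $O(L)$ vertices from $S(\sigma)$ for one of them. Hence $\ln|\mathbb M|=O(n\ell+L\ln N)=o(n^2)=o(s^\varepsilon)$.

*The scan.* With probability $1-o(1)$, the noise in $\mathrm{EMS}(A)$ has absolute value at most $2\sqrt{\ln|\mathbb M|}=o(\mu\sqrt s)$ for all $A\in\mathbb M$. The true set $S$ has mean score $\mu\sqrt{2s}$, so thresholding at half this value succeeds. The maximizer $A$ satisfies
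$$\sqrt{|A\cap S|}\ge|A\cap S|/\sqrt{|A|}\ge(1-o(1))\sqrt s.$$
Since $|A|\le s$, this gives $|A\triangle S|=o(s)$.

*The hidden set.* Choose $(X^{(1)},P^{(1)})$ uniformly, and assume (2) with $B=W_0+1$.

In hybrid $i$, the lists $X^{(i)},P^{(i)},P^{(i-1)}$ are independent and uniform, later stages are computed from $X^{(i)}$, and signal is kept only at positions owned by stages $i,i+1,\dots$. The only earlier nodes on which these positions depend are the final gates of stage $i-1$. The three lists determine their values, so the hybrid is well defined. Hybrid 1 is the planted distribution.

In hybrid $i$, erase the nodes of stage $i$ one at a time, taking $r$ to be the node's pad. This word affects only its group and at most one final gate of stage $i-1$, so Lemma 2 applies.

What remains is generated efficiently from $F(X^{(i)})$ and the independent list $P^{(i)}$. Replacing $F(X^{(i)})$ by uniform words gives hybrid $i+1$. After the last stage, only noise remains.

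The erasures cost at most $1/n$ in total, and the polynomially many replacements have negligible total effect. So the set is hidden. Unrecoverability follows as in Appendix C. ∎

### F. The Lemmas

**Proof of Lemma 1.** Put $h=\rho s+L$. All implied constants are absolute.

*Step 1: in some cell, $S_2$ meets both an odd and an even inner position.* Suppose not. Call an edge *tight* if it is a layer-1 edge inside a cell or a layer-2 edge at a leaf. Tight edges join equal labels, so each vertex lies on at most three of them.

Start a walk at any vertex of $S_1\cap S_2$. From a leaf, move to its unique layer-2 neighbor, which lies in $S_2$. From an inner position, move to a layer-1 neighbor in $S_1$. Stop on leaving $S_1\cap S_2$. Every move is tight, and the walk can stop only in $S_1\triangle S_2$.

By our supposition, a move between inner positions stops the walk. A move from a leaf arrives at position 3 or 4, whose $T^1$-neighbors are inner. So the walk stops within three moves, and
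$$|S_1\cap S_2|\le(3+6+12)\,|S_1\triangle S_2|\le21\rho s.$$
This contradicts $|S_1\cap S_2|\ge(1-2\rho)s$. In the second case of the lemma, it contradicts $S_1\ne\emptyset$.

*Step 2: $S_1$ has one vertex at almost every position.* The $T^2$-path between the two positions from Step 1 runs back to the first cell, crosses to the last cell, and runs back again. It meets every cell, and hence so does $S_2$.

Thus $S_1$ misses at most $\rho s$ cells. Its positions form an interval of $T^1$, so it misses at most $8\rho s+14$ positions. As $|S_1|\le(1+\rho)s$, all but $O(h)$ positions carry exactly one vertex of $S_1$.

*Step 3: almost every segment records an allowed pair.* A *stretch* consists of the rest cells, or the check cells, of one segment. In layer 1, the vertices over a stretch induce disjoint paths, one for each label. We call these paths *strands*.

A stretch is *good* if each of its positions carries a vertex of $S_1$ and some position carries exactly one. At most two stretches are partly covered, so Step 2 shows that only $O(h/L)$ stretches are bad. In a good stretch, a shortest path in $\mathbb G^1[S_1]$ between its two end positions is a full strand. It is the only full strand in $S_1$, and we call its label the label of the stretch.

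Call a segment other than the last *good* if its two stretches and the next rest stretch are good. In a good segment, take a shortest path in $\mathbb G^1[S_1]$ from the first rest position to the last check position. It stays between these positions and meets them only at its ends. It begins and ends with full strands, which must be the unique ones.

Over these cells, layer-1 edges preserve $x$, and the vertices with a given $x$ induce a subdivided prefix tree. So the two labels are $x$ and $(x,x')$, and the path consists of the vertices read from $(x,x')$.

Apply the same argument from the check stretch to the next rest stretch. It shows that the next label is $x'$, and that $S_1$ also contains the unload vertices read from $(x,x')$.

*Step 4: visits to a node almost always agree.* Suppose a visit and the next visit to the same node are good, with labels $x\ne\tilde x$. Consider any of the $L$ links from the first to the second.

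The vertex with label $x$ at its leaf lies in $S_1$. Either this vertex is outside $S_2$, or its unique layer-2 neighbor lies in $S_2$. In the latter case, that neighbor is either outside $S_1$ or shares its position with the vertex of $S_1$ labeled $\tilde x$.

So each link has an end position carrying a vertex of $S_1\triangle S_2$ or two vertices of $S_1$. Links have disjoint ends, so there are only $O(h/L)$ such pairs of visits.

Hence, for all but $O(h/L)$ nodes $v$, all visits to $v$ are good and share one label. Let $\sigma(v)$ be this label, and define $\sigma$ arbitrarily at the exceptional nodes.

Since $H$ has bounded degree, all but $O(h/L)$ segments are good and avoid the exceptional nodes. The edge of each such segment is satisfied by $\sigma$, and its $32L$ positions carry vertices of $S_1\cap S(\sigma)$. Thus $\sigma$ violates $O(h/L)=O(\rho|E|+1)$ edges, and $|S_1\cap S(\sigma)|\ge s-O(h)$. Since $|S(\sigma)|\le s$ and $|S_1|\le(1+\rho)s$, the lemma follows. ∎

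**Proof of Lemma 2.** Condition on $\omega$. The segments incident to nodes whose values depend on $r$ contain at most $64\Delta BL$ positions. Subtract the signal at all other positions, which does not depend on $r$.

Write the remaining mean of $(y^1,y^2)$ as $u_r+w_r$, where $u_r$ is the part at positions owned by $v$. Then $\langle u_r,w_{r'}\rangle=0$ for all $r,r'$. Labels at positions owned by $v$ determine $r$, so $\langle u_r,u_{r'}\rangle=0$ for $r\ne r'$. By (2) and $L=4\ell/b$,
$$\|u_r\|^2+\|w_r\|^2\le128\mu^2\Delta BL\le\tfrac\ell2\ln2.$$

For a standard Gaussian vector $\xi$, let $\Lambda_u=\exp(\langle u,\xi\rangle-\|u\|^2/2)$, so that $\mathbb E\Lambda_u\Lambda_w=e^{\langle u,w\rangle}$. The two mixture densities, relative to the law of $\xi$, differ by $Z=2^{-\ell}\sum_r(\Lambda_{u_r+w_r}-\Lambda_{w_r})$. We have
$$\mathbb EZ^2=4^{-\ell}\sum_{r,r'}e^{\langle w_r,w_{r'}\rangle}\big(e^{\langle u_r,u_{r'}\rangle}-1\big)\le2^{-\ell}\,2^{\ell/2}.$$
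The total variation distance is therefore $\frac12\mathbb E|Z|\le2^{-\ell/4}$. Averaging over $\omega$ preserves this bound. ∎

**Proof of Lemma 3.** The likelihood ratio $Z$ is the average of $M$ independent copies of $\Lambda=e^{\theta g-\theta^2/2}$, where $g$ is standard normal. Put $\tau=\theta+\frac\delta2\sqrt{2\ln M}$. Then
$$\mathbb E[\Lambda\mathbf 1_{g>\tau}]=\Pr(g>\tau-\theta)\le M^{-\delta^2/4},$$
$$\mathbb E[\Lambda^2\mathbf 1_{g\le\tau}]\le e^{\theta\tau-\theta^2/2}\le e^{\tau^2/2}\le M^{1-\delta/2}.$$
Split each summand at $g=\tau$. Bounding the upper parts in $L^1$ and the centered lower parts in $L^2$ gives $\mathbb E|Z-1|\le2M^{-\delta^2/4}+M^{-\delta/4}$. The total variation distance is half of $\mathbb E|Z-1|$, which is at most $2M^{-\delta^2/4}$. ∎
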